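\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bone{\mathbf{1}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cD{\mathcal{D}}
\def\cQ{\mathcal{Q}}
\def\cT{\mathcal{T}}
\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\def\hX{\widehat{X}}

\begin{document}
\title{Ergodic BSDEs with jumps and singular transition laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve time-periodic ergodic BSDEs with L\'evy noise in situations where the transition laws of the forward process may be mutually singular. The drivers are Lipschitz in the martingale variables, satisfy the usual comparison condition for jumps and a moment condition, and need only be measurable in the state. Solutions are obtained for almost every initial state. Our main result concerns Ornstein--Uhlenbeck processes in a Hilbert space, with the state enlarged to record each decaying jump separately. All these equations are solvable, with exponentially fast convergence at large times, if and only if the covariance and the L\'evy measure of the invariant law satisfy an explicit domination condition. The same condition is sufficient for the original process, and the rate does not depend on the dimension. For a general periodic Markov process, contraction of relative entropy suffices for all such drivers. A spectral gap suffices when it exceeds the entropy rate of the changes of measure attached to the driver, and this threshold is sharp. We apply the results to ergodic control and to the valuation of a fleet of power plants.
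\end{abstract}

\section{Introduction}

Ergodic control deals with systems that run for so long that only the average cost matters. For a controlled Markov process $X$ and a running cost $\ell$, the criterion is
\begin{equation}\label{cost}
 J(a)=\limsup_{n\to\infty}\frac1n\,\bE^a\bigg[\int_0^n \ell(t,X_t,a_t)\,dt\,\bigg|\,X_0\bigg].
\end{equation}
An agent who distrusts the model will replace the expectation by a dynamically consistent nonlinear one. Both problems lead to the ergodic backward stochastic differential equations (EBSDEs) of Fuhrman, Hu and Tessitore \cite{FHT}. To allow for shocks and seasons, Cohen and Fedyashov \cite{CF} considered a time-periodic equation of Ornstein--Uhlenbeck type in a Hilbert space $H$, driven by L\'evy noise. The EBSDE then reads
\begin{equation}\label{EBSDE}
\begin{split}
 Y_t=Y_T&+\int_t^T[f(s,X_s,Z_s,U_s)-\lambda]\,ds\\
 &-\int_t^T Z_s\,dW_s-\int_t^T\!\!\int_{H\setminus\{0\}}U_s(y)\,\tilde N(ds,dy),
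\end{split}
\end{equation}
for $0\le t\le T<\infty$, and the constant $\lambda$ is one of the unknowns.

The existing theory compares trajectories started at two different points. In one approach the dynamics pull them together and the driver is regular in the state \cite{FHT,GT}. In the other the noise makes them meet, which gives a total variation estimate that is uniform over bounded changes of measure \cite{DHT,CH,HMR,HL,CF}. See also \cite{PSXZ} for coupling with L\'evy noise, and \cite{LLT,MZ} for recent work on path-dependent and periodic problems.

For an $H$-valued L\'evy process the second approach can break down completely. The Gaussian part has a trace class covariance, so Girsanov's theorem does not permit the shifts in arbitrary directions that are used in \cite[Section 3.2]{CF}. Even for $dX=-X\,dt+dL$, the laws of two solutions can stay mutually singular for ever (Remark \ref{singular}). Our aim is to find properties of the \emph{unperturbed} process that make (\ref{EBSDE}) solvable, with no coupling and no continuity in the state.

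We consider drivers that are measurable in $x$, uniformly Lipschitz in $(z,u)$, satisfy a comparison condition of the type introduced by Royer \cite{Royer}, and have moments of all orders at $(z,u)=0$. The process starts from its periodic law, so the results concern almost every initial state. This restriction cannot be removed. We obtain existence, uniqueness and exponential convergence of the finite horizon solutions in three situations.
\begin{itemize}
\item $X$ is an Ornstein--Uhlenbeck process satisfying the explicit condition (\ref{dom}). This includes stable and tempered stable noise with a scalar mean reversion, in any dimension, with or without a Gaussian part. If the state records each decaying jump separately, (\ref{dom}) is also necessary: for that process, exponential strong mixing is \emph{equivalent} to exponential convergence for every driver.
\item $X$ is any periodic Markov process driven by the noise, and it contracts relative entropy.
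\item $X$ has a spectral gap $\kappa$, and the changes of measure attached to the driver have entropy rate $h<\kappa$. The conclusion can fail when $h=\kappa$.
\end{itemize}
The rates depend only on the constants in these hypotheses and on the size of the driver. The results complement the coupling theory and do not contain it. For example, (\ref{dom}) fails for compound Poisson jumps with a scalar mean reversion.

The closest earlier results are linear and time-homogeneous. Shigekawa \cite{Shig} constructed an absolutely continuous invariant measure for a Gaussian Ornstein--Uhlenbeck process with a bounded drift. Hino \cite{Hino} and Gong and Wu \cite{GW} derived spectral gaps for positive operators from uniform integrability and positivity. Finite horizon HJB equations were studied in $L^2$ of an invariant measure by Goldys and Gozzi \cite{GG}. The nonlinear ergodic problem requires estimates for arbitrary \emph{products} of perturbed kernels, and we obtain them from a martingale argument and an inequality of the type used in \cite{ITM}.

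Jumps bring a second difficulty. Ornstein--Uhlenbeck semigroups are second quantisations \cite{CMG,Peszat}, but on Poisson space these are not hypercontractive in general \cite{Surg}. We observe that the comparison condition gives Ruelle bounds \cite{Ruelle} on the correlation functions of the perturbed process. Such bounds say that the square root of its density is \emph{global}, in the sense used in the analysis of Boolean functions. We can then use a Wiener--Poisson form of the hypercontractivity for global functions discovered by Keevash, Lifshitz, Long and Minzer \cite{KLLM}; see also \cite{KLM}.

Section 2 fixes the notation. Section 3 proves the estimates for the forward process, Section 4 deduces the results on EBSDEs, and Section 5 gives the applications.

\section{Notation and general assumptions}

Let $H$ be a separable real Hilbert space, $B=H\setminus\{0\}$, and $\nu$ a L\'evy measure on $B$. The noise is defined for all real times. It consists of a cylindrical Wiener process $W$ on $H$ and an independent Poisson random measure $N$ with intensity $dt\,\nu(dy)$, whose compensated version is $\tilde N$. The initial state $X_0$ is independent of the increments of the noise after time $0$, and $\cF_t$ is the completed $\sigma$-algebra generated by $X_0$ and the increments on $(0,t]$. The period is always $1$.

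\begin{definition}\label{tilt}
A \emph{level} is a pair $(K,h)$ with $K\ge1$ and $0<h\le K^2$. We denote by $\Theta=\Theta(K,h)$ the set of $(\beta,\gamma)\in H\times L^2(\nu)$ such that
\begin{gather*}
 \|\beta\|^2+\int_B\gamma^2d\nu\le K^2,\qquad K^{-1}\le1+\gamma\le K,\\
 \tfrac12\|\beta\|^2+\int_B\big[(1+\gamma)\log(1+\gamma)-\gamma\big]d\nu\le h .
\end{gather*}
A \emph{tilt} is a predictable $\Theta$-valued process on $(0,1]$. Its \emph{density} is the Dol\'eans-Dade exponential
\[
 D=\mathcal{E}\Big(\int\beta\,dW+\iint\gamma\,d\tilde N\Big)_1 .
\]
\end{definition}

The set $\Theta$ is convex and weakly compact, and for $h=K^2$ the third constraint follows from the first. By Girsanov's theorem \cite{CE}, $\bE[D|\cF_0]=1$, and under $D\cdot\bP$ the process $W$ has drift $\beta$ and $N$ has compensator $(1+\gamma)\,dt\,d\nu$. The number $h$ bounds the relative entropy of this measure per unit time.

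\begin{lemma}\label{moments}
Put $\Lambda=e^{K^3}$ and $h_a=h+(a-1)K^6$. For every tilt,
\[
 \bE[D^2|\cF_0]\le\Lambda,\qquad \bE[D^{-1}|\cF_0]\le\Lambda,\qquad D^a\le e^{(a-1)h_a}\tilde D\quad(1\le a\le2),
\]
where $\tilde D$ is the density of $(a\beta,(1+\gamma)^a-1)$, a tilt at some higher level.
\end{lemma}

\begin{proof}
For any real $a$ the exponential formula gives $D^a=\tilde D\exp\int_0^1\psi_a\,dt$, where
\[
 \psi_a=\tfrac12a(a-1)\|\beta\|^2+\int_B\big[(1+\gamma)^a-1-a\gamma\big]d\nu .
\]
We have $\psi_2\le K^2$ and $\psi_{-1}\le K^3$. At $a=1$ the function $\psi_a$ vanishes and its derivative in $a$ is at most $h$. On $[1,2]$ its second derivative is at most $K^6$, because $|\log(1+\gamma)|\le K|\gamma|$.
\end{proof}

We also need some analysis on Wiener--Poisson space. Let $V$ be a centred Gaussian vector in $H$ with covariance $\Sigma_\infty$, and $\eta$ an independent Poisson process on $B$ with $\sigma$-finite intensity $m$. Let $\cH_0$ be the Hilbert space obtained from $H$ with the form $\langle\Sigma_\infty\xi,\xi\rangle$, and put $\cH=\cH_0\oplus L^2(m)$. The chaos expansion identifies the square integrable functions of $(V,\eta)$ with the symmetric Fock space over $\cH$. For $\xi\in H$ and bounded $g$ with $m(g\ne0)<\infty$, the exponential vectors are
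\[
 e(\xi,g)=\exp\big(\langle\xi,V\rangle-\tfrac12\langle\Sigma_\infty\xi,\xi\rangle-m(g)\big)\prod_{y\in\eta}(1+g(y)),
\]
and they span a dense subspace. We write $J_d$ for the projection onto the $d$-th chaos and $J_{\le d}=J_0+\dots+J_d$.

For $y\in B^k$ put $\phi^y=\phi(V,\eta+\delta_{y_1}+\dots+\delta_{y_k})$. When $k=1$ let $\partial_y\phi=\phi^y-\phi$, and in general let $\partial^k_y=\partial_{y_1}\cdots\partial_{y_k}$. Finally, $\nabla$ is the Gaussian Malliavin derivative and $\cD=(\nabla,\partial)$, so that $\cD\phi$ takes values in $\cH$. The following facts are standard for each factor \cite{LP,LPbook,Nualart}. They pass to the product by expanding in Hermite polynomials of $V$.

\begin{proposition}\label{facts}
\begin{enumerate}[(i)]
\item (Mecke formula.) If $\phi\ge0$, the $k$-th factorial moment measure of $\eta$ under $\phi\cdot\bP$ has density $y\mapsto\bE\phi^y$ with respect to $m^{\otimes k}$.
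\item If $\phi\in L^2$, $k\le d$ and $\partial_y^k\phi\in L^2$ for almost every $y$, then $\partial^k_yJ_d\phi=J_{d-k}\partial^k_y\phi$ for almost every $y$.
\item If $F$ belongs to the $d$-th chaos, with values in a separable Hilbert space, then $\cD F$ belongs to the $(d-1)$-th chaos and $\|\cD F\|_2^2=d\|F\|_2^2$.
\item (Poincar\'e inequality.) $\Var\phi\le\|\cD\phi\|_2^2$.
\end{enumerate}
\end{proposition}

\noindent Part (ii) follows from the formula $\frac1{d!}\bE\,\partial^d_y\phi$ for the Poisson chaos kernels of an arbitrary $\phi\in L^2$, proved in \cite{LP}.

\section{The forward SDE}

The difference of two solutions of a BSDE is a martingale under a tilt about which we know almost nothing. In this section we show that $X$ forgets its initial state exponentially fast, uniformly over all tilts.

\subsection{Context}

\begin{assumption}\label{forward}
The process $X$ is progressively measurable with values in a standard Borel space $E$. For $0\le s\le t$ we have $X_t=\Phi_{s,t}(X_s,\omega_{s,t})$, where $\omega_{s,t}$ denotes the increments of the noise on $(s,t]$, shifted to start at time $0$. The map $\Phi$ is jointly measurable and $\Phi_{s+1,t+1}=\Phi_{s,t}$. The variables $X_0$ and $X_1$ have the same law $\mu$.
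\end{assumption}

We write $\|\cdot\|_s$ for the norm of $L^s(\mu)$ or $L^s(\bP)$. The strong mixing coefficients are
\[
 \alpha(n)=\sup_{\Gamma,\Delta}|\bP(X_0\in\Gamma,X_n\in\Delta)-\mu(\Gamma)\mu(\Delta)| .
\]
Every tilt defines a Markov operator and its adjoint,
\[
 Qw(X_0)=\bE[D\,w(X_1)|X_0],\qquad Q^*\rho(X_1)=\bE[D\,\rho(X_0)|X_1].
\]
The adjoint is a positive contraction of $L^1(\mu)$ that preserves integrals. Let $\cQ$ be the set of these operators at a given level, and let $P\in\cQ$ correspond to $D=1$.

Given $Q_0,Q_1,\ldots\in\cQ$, put $Q_{k,l}=Q_k\cdots Q_{l-1}$. Using the $j$-th tilt on $(j,j+1]$, as a function of $X_j$ and the noise on that interval, we obtain densities $D_{k,l}$ with $Q_{k,l}w(X_k)=\bE[D_{k,l}\,w(X_l)|\cF_k]$. By Lemma \ref{moments} and the Cauchy--Schwarz inequality, for any event $\Xi$,
\begin{equation}\label{CS}
 (Q_{0,n}w)^2\le\Lambda^nP^n(w^2),\qquad \bE[D_{k,k+n}\bone_\Xi|\cF_k]\ge\Lambda^{-n}\,\bP(\Xi|\cF_k)^2 .
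\end{equation}
By Jensen's inequality, for $1\le q\le2$,
\begin{equation}\label{Jensen}
 |Q^*\rho|^q\le e^{(q-1)h_q}\,\tilde Q^*|\rho|^q,
\end{equation}
where $\tilde Q$ comes from a tilt whose jump compensator is at most $K^2dt\,d\nu$.

\begin{definition}\label{stable}
The process $X$ is \emph{stably mixing} at a given level if there are $q\in(1,2]$ and $C,c>0$ such that
\[
 \|Q^*_{0,n}\rho\|_q\le C\big(e^{-cn}\|\rho\|_\infty+|\mu(\rho)|\big)
\]
for all $n$, all $Q_0,\dots,Q_{n-1}\in\cQ$ and all bounded $\rho$.
\end{definition}

We always write $p=q/(q-1)$. By duality and Jensen's inequality, stable mixing gives, for every $s\ge1$,
\begin{equation}\label{dual}
 \|Q_{0,n}w-\mu(Q_{0,n}w)\|_1\le2Ce^{-cn}\|w\|_p,\qquad \|Q_{0,n}w\|_s\le(2C)^{1/s}\|w\|_{sp}.
\end{equation}

Our main example is the Ornstein--Uhlenbeck equation
\begin{equation}\label{OU}
 dX_t=A(t)X_t\,dt+G(t)\,dL_t .
\end{equation}

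\begin{assumption}\label{OUass}
\begin{enumerate}[(i)]
\item $L$ is an $H$-valued L\'evy process with jump measure $N$ and Gaussian part $\Sigma^{1/2}W$. The covariance $\Sigma$ is of trace class and may vanish, and $\int_B\log(1+\|y\|^2)\,\nu(dy)<\infty$.
\item $A$ generates a strongly continuous, exponentially stable evolution family $S(t,s)$ with $S(t+1,s+1)=S(t,s)$. We put $S=S(1,0)$.
\item The operators $G(t)$ are uniformly bounded, strongly measurable and $1$-periodic.
\end{enumerate}
\end{assumption}

The periodic solution of (\ref{OU}) is $X_t=\int_{-\infty}^tS(t,s)G(s)\,dL_s$; see \cite{Knable,PZ} for background. Its \emph{lift} is the process $\hX_t=(V_t,\eta_t)$ given by
\[
 V_t=\int_{-\infty}^tS(t,s)G(s)\Sigma^{1/2}dW_s,\qquad \eta_t=\sum_{s\le t}\delta_{S(t,s)G(s)\Delta L_s}.
\]
Here, and whenever we take the image of a measure, mass at the origin is discarded. Thus $\eta_t$ lists the present values of all past shocks. Both $X$ and $\hX$ satisfy Assumption \ref{forward}. The vector $V_0$ is Gaussian, with a covariance that we call $\Sigma_\infty$, and $\eta_0$ is an independent Poisson process with intensity
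\[
 m(\Gamma)=\int_{-\infty}^0\nu\big(y:S(0,s)G(s)y\in\Gamma\big)\,ds .
\]
These are the Gaussian covariance and the L\'evy measure of the law of $X_0$. For a deterministic vector $x_*$ and every integer $n$,
\begin{equation}\label{factor}
 X_n=x_*+V_n+\int_{\|x\|\le1}x\,(\eta_n-m)(dx)+\int_{\|x\|>1}x\,\eta_n(dx),
\end{equation}
so $X_n$ is a fixed function of $\hX_n$. Without jumps, the two processes carry the same information.

\begin{remark}\label{singular}
Take $\dim H=\infty$ and $dX=-X\,dt+\Sigma^{1/2}dW$ with $\Sigma$ injective. Let $x\notin\Sigma^{1/2}H$, which is the case for $\mu$-almost every $x$. There are $\xi_k\in H$ with $\langle\xi_k,x\rangle=1$ and $\sum_k\langle\Sigma\xi_k,\xi_k\rangle<\infty$. Put $\Gamma=\{z:\langle\xi_k,z\rangle\to0\}$. At each time, the solution started at $0$ is almost surely in $\Gamma$ and the solution started at $x$ is almost surely outside it. Hence there is no convergence in total variation. For the driver $f=\bone_\Gamma$ the two long run averages are $1$ and $0$, so a result for measurable drivers must allow a null set of initial states.
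\end{remark}

\subsection{Mixing estimate}

For a probability density $\rho$ put $\Ent\rho=\mu(\rho\log\rho)$. This subsection proves the following result for a general forward process.

\begin{theorem}\label{general}
Let $X$ satisfy Assumption \ref{forward}.
\begin{enumerate}[(i)]
\item Suppose that $\|P^nw\|_2\le C_0e^{-\kappa n}\|w\|_2$ for all $n$ and all $w$ with $\mu(w)=0$. Then $X$ is stably mixing at every level with $h<\kappa$.
\item Suppose that there are $n_0\ge1$ and $\theta\in(0,1)$ such that $\Ent P^{*n_0}\rho\le\theta\Ent\rho$ for all probability densities $\rho$. Then $X$ is stably mixing at every level.
\end{enumerate}
The constants $q,C,c$ depend only on the level and on $(C_0,\kappa)$, respectively $(n_0,\theta)$.
\end{theorem}

The hypothesis of (ii) holds, for instance, for diffusions satisfying a logarithmic Sobolev inequality, and whenever $P^{n_0}(x,\cdot)\ge\epsilon\mu$ for some $\epsilon>0$. The first lemma reduces stable mixing to a statement about densities that are concentrated on small sets.

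\begin{lemma}\label{criterion}
Suppose that $\inf_n\alpha(n)=0$. Let $\|\cdot\|_*:L^1(\mu)\to[0,\infty]$ be positively homogeneous, and suppose that for some $q\in(1,2]$ and $C_1\ge1$,
\[
 C_1^{-1}\|\rho\|_q\le\|\rho\|_*\le\|\rho\|_\infty,\qquad \|Q^*\rho\|_*\le C_1\|\rho\|_*\quad(Q\in\cQ).
\]
Suppose also that there are $n_0\ge1$, $s_0>0$ and $\vartheta\in(0,1)$ such that, for all choices of tilts,
\begin{equation}\label{spread}
 \|\rho\|_*\le1,\quad\|\rho\|_1\le s_0\quad\Longrightarrow\quad\|Q^*_{0,n_0}\rho\|_*\le\vartheta .
\end{equation}
Then $X$ is stably mixing. The constants depend only on $K,q,C_1,n_0,s_0,\vartheta$ and an upper bound for the sequence $\alpha$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} The hypotheses give $\|Q^*_{0,n_0}\rho\|_*\le\vartheta\|\rho\|_*+C_1^{n_0}s_0^{-1}\|\rho\|_1$ for every $\rho$. Iterating, and using contractivity in $L^1$, we find constants $C_2,C_3$ such that for all $n$,
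\begin{equation}\label{LY}
\begin{split}
 \|Q^*_{0,n}\rho\|_*&\le C_2\big(\vartheta^{n/n_0}\|\rho\|_*+\|\rho\|_1\big),\\
 \|Q^*_{0,n}\rho\|_*+\|Q^*_{0,n}\rho\|_q&\le C_3\|\rho\|_* .
\end{split}
\end{equation}
In particular, the probability densities $\sigma_k=Q^*_{0,k}1$ satisfy $1\le\frac12+C_3\,\mu(\sigma_k\ge\frac12)^{1/p}$. Hence $\mu(\sigma_k\ge\frac12)\ge c_1:=(2C_3)^{-p}$.

\textbf{Step 2.} Let $1/\epsilon$ be a positive integer. Choose $l$ with $\alpha(l)\le c_1\epsilon^2/4$, and put
\[
 \delta=\tfrac12\epsilon^2\Lambda^{-l}(c_1\epsilon^2/4)^2 .
\]
We claim that if $n\ge l(1+1/\delta)$ and $\mu(\rho)=0$, then
\begin{equation}\label{weak}
 \|Q^*_{0,n}\rho\|_1\le4C_3\,\epsilon^{1/p}\|\rho\|_* .
\end{equation}
Let $|w|\le1$, $w_k=Q_{k,n}w$ and $e_k=\mu(\sigma_kw_k^2)\in[0,1]$. Since $w_k=Q_{k,k+l}w_{k+l}$,
\[
 e_{k+l}-e_k=\bE\Big[\sigma_k(X_k)\,D_{k,k+l}\,\big(w_{k+l}(X_{k+l})-w_k(X_k)\big)^2\Big]\ge0 .
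\]
More than $1/\delta$ disjoint blocks of length $l$ fit into $[0,n]$. So we may fix $k\le n-l$ with $e_{k+l}-e_k<\delta$.

Cut $[-1,1]$ into $2/\epsilon$ equal intervals. This gives $b\in[-1,1]$ and a set $\Gamma$ with $\mu(\Gamma)\ge c_1\epsilon/2$, on which $\sigma_k\ge\frac12$ and $|w_k-b|\le\epsilon$. Let $\Delta=\{|w_{k+l}-b|>2\epsilon\}$. If $\mu(\Delta)\ge\epsilon$, the event $\{X_k\in\Gamma,\,X_{k+l}\in\Delta\}$ has probability at least $c_1\epsilon^2/4$. Then (\ref{CS}) gives $e_{k+l}-e_k\ge\delta$, which is false. Thus $\mu(\Delta)<\epsilon$ and $\|w_{k+l}-b\|_p\le4\epsilon^{1/p}$. Since $\mu(\rho)=0$,
\[
 |\mu(w\,Q^*_{0,n}\rho)|=\big|\mu\big((w_{k+l}-b)\,Q^*_{0,k+l}\rho\big)\big|\le4C_3\,\epsilon^{1/p}\|\rho\|_* ,
\]
and (\ref{weak}) follows.

\textbf{Step 3.} For $\mu(\rho)=0$, the bounds (\ref{LY}) and (\ref{weak}) give
\[
 \|Q^*_{0,2n}\rho\|_*\le C_2C_3\big(\vartheta^{n/n_0}+4\epsilon^{1/p}\big)\|\rho\|_* .
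\]
Choose $\epsilon$ and then $n$ so that the factor is at most $\frac12$. Iteration gives exponential decay on functions of mean zero, and (\ref{LY}) takes care of constants.
\end{proof}

The second lemma compares the tilted evolution with the unperturbed one.

\begin{lemma}\label{Holder}
Let $1<q\le4/3$ and $a=q/(2-q)$. Then
\[
 \|Q^*_{0,n}\rho\|_q\le\|\rho\|_q^{2-q}\Big(e^{nh_a}\big\|P^{*n}|\rho|^{q/2}\big\|_2\Big)^{2/p}.
\]
\end{lemma}

\begin{proof}
We may take $\rho\ge0$. The exponents $a\le2$ and $p/2$ are conjugate. For $w\ge0$ with $\|w\|_p=1$, H\"older's inequality gives
\[
 \bE[\rho(X_0)D_{0,n}w(X_n)]\le\bE\big[\rho^q(X_0)D_{0,n}^a\big]^{1/a}\;\bE\big[\rho^{q/2}(X_0)\,w^{p/2}(X_n)\big]^{2/p}.
\]
By Lemma \ref{moments}, the first factor is at most $\|\rho\|_q^{2-q}e^{2nh_a/p}$. The last expectation is at most $\|P^{*n}\rho^{q/2}\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
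(i) Clearly $\alpha(n)\le C_0e^{-\kappa n}$. Take $q$ so close to $1$ that $h_a<\kappa$, and let $\|\cdot\|_*=\|\cdot\|_q$. Each $Q^*$ is bounded by (\ref{Jensen}). If $\|\rho\|_q\le1$ and $\|\rho\|_1\le s_0$, then $\mu(|\rho|^{q/2})\le s_0^{q/2}$, and Lemma \ref{Holder} yields
\[
 \|Q^*_{0,n}\rho\|_q\le\big(C_0e^{-(\kappa-h_a)n}+e^{nh_a}s_0^{q/2}\big)^{2/p}.
\]
Taking $n$ large and then $s_0$ small gives (\ref{spread}).

(ii) Pinsker's inequality, applied to $P^{*jn_0}\bone_\Gamma/\mu(\Gamma)$, gives $\alpha(jn_0)\le\theta^{j/2}$.

Let $\mu(\Delta)=\epsilon>0$, $b=(1+\theta)/2$ and $\Gamma=\{P^{n_0}\bone_\Delta\ge b\}$. If $\mu(\Gamma)>0$, the density $P^{*n_0}\bone_\Gamma/\mu(\Gamma)$ puts mass at least $b$ on $\Delta$. Its entropy is therefore at least $b\log(1/\epsilon)-\log2$, and by hypothesis it is at most $\theta\log(1/\mu(\Gamma))$. Hence
\[
 \mu(\Gamma)\le2^{1/\theta}\epsilon^{b/\theta}.
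\]
By (\ref{CS}), outside $\Gamma$ we have $Q_{0,n_0}\bone_\Delta\le1-\delta$ with $\delta=\Lambda^{-n_0}(1-b)^2$. Also by (\ref{CS}), $\mu(Q_{0,n}\bone_\Delta>t)\le\Lambda^n\epsilon/t^2$ for every $n$.

For $\varsigma\in(0,\frac12)$ put $\|\rho\|_*=\sup_\Delta\mu(\Delta)^{-\varsigma}\int_\Delta|\rho|\,d\mu$. This is the norm of weak $L^{1/(1-\varsigma)}$, so it controls $\|\rho\|_q$ for $q=1+\varsigma$. If $\|\rho\|_*\le1$, then
\[
 \int_\Delta|Q^*_{0,n}\rho|\,d\mu\le\mu\big(|\rho|\,Q_{0,n}\bone_\Delta\big)\le\int_0^1\mu(Q_{0,n}\bone_\Delta>t)^\varsigma\,dt .
\]
With $n=1$ this shows that $Q^*$ is bounded. With $n=n_0$ it gives
\[
 \epsilon^{-\varsigma}\int_\Delta|Q^*_{0,n_0}\rho|\,d\mu\le\int_0^{1-\delta}(\Lambda^{n_0}t^{-2})^\varsigma dt+\big(2^{1/\theta}\epsilon^{b/\theta-1}\big)^\varsigma .
\]
Fix $\varsigma$ so small that the integral on the right is at most $1-\delta/2$. Since $b>\theta$, the last term is at most $\delta/4$ for all $\epsilon$ below some $\epsilon_0>0$. For $\epsilon\ge\epsilon_0$ the left side is at most $\epsilon_0^{-\varsigma}\|\rho\|_1$. This proves (\ref{spread}) with $\vartheta=1-\delta/4$ and $s_0=\vartheta\epsilon_0^{\varsigma}$.
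\end{proof}

\subsection{The Ornstein--Uhlenbeck process}

For the lifted Ornstein--Uhlenbeck process, mixing without a tilt already implies mixing under tilts of every size.

\begin{theorem}\label{main}
Under Assumption \ref{OUass} the following are equivalent.
\begin{enumerate}[(a)]
\item The coefficients $\alpha(n)$ of $\hX$ decay exponentially.
\item There are $C_0\ge1$ and $c_0>0$ such that, with $\epsilon_n=C_0e^{-c_0n}$,
\begin{equation}\label{dom}
 S^n\Sigma_\infty S^{*n}\le\epsilon_n\Sigma_\infty,\qquad m(S^{-n}\Gamma)\le\epsilon_n\big(1+m(\Gamma)\big)
\end{equation}
for all $n\ge0$ and all Borel sets $\Gamma\subset B$. Here $S^{-n}\Gamma$ denotes the preimage.
\item $\hX$ is stably mixing at every level.
\end{enumerate}
In that case $X$ is also stably mixing at every level. For both processes, $q,C,c$ depend only on $K,C_0,c_0$.
\end{theorem}

\begin{remark}\label{examples}
Suppose that $S=sI$ with $0<s<1$, and that for some $\varrho\in(0,2)$,
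\begin{equation}\label{scaling}
 \nu(t\Gamma)\le t^{-\varrho}\nu(\Gamma)\qquad(t\ge1).
\end{equation}
This covers stable and tempered stable noise of index $\varrho$, with any spectral measure. Linear images and mixtures preserve (\ref{scaling}), so it holds for $m$. Hence (\ref{dom}) holds with $\epsilon_n=s^{\varrho n}$, whatever $H$, $\Sigma$ and $G$ may be. Related domination conditions were used for functional inequalities in \cite{RW}.

Theorem \ref{general}(ii) does not apply to stable noise, even for $H=\bR$. Indeed, if $\rho$ is proportional to $\bone_{\{|x|>R\}}$, then $\Ent\rho$ and $\Ent P^{*n}\rho$ are both asymptotic to $\varrho\log R$ as $R\to\infty$.

If $\nu$ is finite, $m\ne0$ and $S=sI$, then (\ref{dom}) fails, because $m$ is infinite and $m-S^nm$ is finite. Theorem \ref{main} then says nothing about $X$ itself.
\end{remark}

We need a substitute for hypercontractivity. The next lemma is a Wiener--Poisson form of the fourth moment inequality of \cite{KLLM}. We give a direct proof, with no attempt at good constants.

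\begin{lemma}\label{global}
Let $F$ belong to the $d$-th chaos, with values in a separable Hilbert space. Suppose that $\|\partial^k_yF\|_2\le g$ for $0\le k\le d$ and almost every $y\in B^k$. Then
\[
 \|F\|_4^4\le A_d\,g^2\|F\|_2^2,
\]
where $A_d$ depends only on $d$.
\end{lemma}

\begin{proof}
We use induction on $d$, starting from $A_0=1$. For $M>0$ let $\phi=\|F\|\wedge M$. Then $\|\nabla\phi^2\|\le2\phi\|\nabla F\|$ and $|\partial_y\phi^2|\le2\phi\|\partial_yF\|+\|\partial_yF\|^2$. The Poincar\'e inequality for $\phi^2$ gives
\[
 \|\phi\|_4^4\le\|F\|_2^4+8\|\phi\|_4^2\,\|\cD F\|_4^2+2\int_B\|\partial_yF\|_4^4\,m(dy).
\]
Absorbing $\frac12\|\phi\|_4^4$ and letting $M\to\infty$, we obtain
\[
 \|F\|_4^4\le2\|F\|_2^4+64\|\cD F\|_4^4+4\int_B\|\partial_yF\|_4^4\,m(dy).
\]
By Proposition \ref{facts}(iii), $\|\partial^k_y\cD F\|_2^2=(d-k)\|\partial^k_yF\|_2^2\le dg^2$. So the induction hypothesis gives $\|\cD F\|_4^4\le A_{d-1}d^2g^2\|F\|_2^2$. It also gives $\|\partial_yF\|_4^4\le A_{d-1}g^2\|\partial_yF\|_2^2$ for almost every $y$, and $\int\|\partial_yF\|_2^2\,dm\le d\|F\|_2^2$. We may therefore take $A_d=2+68d^2A_{d-1}$.
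\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Until the last paragraph, $\mu$, $P$, $\cQ$ and $\alpha$ refer to the lift. We have
\begin{equation}\label{oldnew}
 V_n=S^nV_0+V',\qquad \eta_n=S^n\eta_0+\eta',
\end{equation}
where $(V',\eta')$ is a function of the noise on $(0,n]$. In particular $S^n\Sigma_\infty S^{*n}\le\Sigma_\infty$ and $S^nm\le m$. That (c) implies (a) follows from (\ref{dual}) with all $Q_j=P$.

\textbf{Step 1: (a) implies (b).} Suppose that $\zeta=\zeta'+\zeta''$ is a real function of $\hX_n$, where $\zeta'$ is a function of $\hX_0$ and $\zeta''$ is independent of $\hX_0$. The covariance inequality for bounded complex variables gives
\[
 16\,\alpha(n)\ge\big|\bE e^{i\zeta}e^{-i\zeta'}-\bE e^{i\zeta}\,\bE e^{-i\zeta'}\big|=|\bE e^{i\zeta''}|\big(1-|\bE e^{i\zeta'}|^2\big).
\]
If $|\bE e^{i\zeta}|\ge e^{-1}$ and $|\bE e^{i\zeta'}|=e^{-u}$, then $u\le1$ and the right side is at least $e^{-1}(1-e^{-2u})\ge u/4$. Thus $u\le64\,\alpha(n)$.

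First take $\zeta=\langle\xi,V_n\rangle$ with $\langle\Sigma_\infty\xi,\xi\rangle=2$, split according to (\ref{oldnew}). Then $u=\langle S^n\Sigma_\infty S^{*n}\xi,\xi\rangle/\langle\Sigma_\infty\xi,\xi\rangle$. Next, for $m(\Gamma)<\infty$, take $\zeta=t\,\eta_n(\Gamma)$ with $1-\cos t=1/(1+m(\Gamma))$. Then $u=m(S^{-n}\Gamma)/(1+m(\Gamma))$. This proves (b).

From now on we assume (b) and verify the hypotheses of Lemma \ref{criterion} at the level $(K,K^2)$. Constants denoted by $C$ depend only on $K,C_0,c_0$.

\textbf{Step 2: the unperturbed operator.} Write $S^nm=\theta_nm$ with $0\le\theta_n\le1$, and put
\[
 B_n=\{\theta_n>2\epsilon_n\},\qquad B_n'=S^{-n}B_n .
\]
For $\Gamma\subset B_n$ of finite measure, (\ref{dom}) gives $\int_\Gamma\theta_n\,dm\le\epsilon_n+\frac12\int_\Gamma\theta_n\,dm$. Hence
\begin{equation}\label{exceptional}
 m(B_n')=\int_{B_n}\theta_n\,dm\le2\epsilon_n .
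\end{equation}
By (\ref{oldnew}), $P^ne(\xi,g)=e(S^{*n}\xi,g\circ S^n)$, with the convention $g(0)=0$. So $P^n$ is the second quantisation of the contraction $(\xi,g)\mapsto(S^{*n}\xi,g\circ S^n)$ of $\cH$. This contraction maps $L^2(B_n)$ into $L^2(B_n')$. It maps the orthogonal complement of the first space into that of the second, with norm at most $(2\epsilon_n)^{1/2}$.

Let $\phi_{ij}$ be the component of $\phi\in L^2(\mu)$ that has degree $i$ in $L^2(B_n')$ and degree $j$ in its orthogonal complement. The functions $P^{*n}\phi_{ij}$ are orthogonal, so
\begin{equation}\label{chaos}
 \|P^{*n}\phi\|_2^2\le\sum_{i,j}(2\epsilon_n)^j\|\phi_{ij}\|_2^2,\qquad \sum_{i,j}i\,\|\phi_{ij}\|_2^2=\int_{B_n'}\|\partial_y\phi\|_2^2\,m(dy).
\end{equation}
The identity follows from Proposition \ref{facts}(ii), provided that $\partial_y\phi\in L^2$ for almost every $y$.

Apply this to $\phi=\bone_\Gamma-\mu(\Gamma)$, for which $\phi_{00}=0$ and $|\partial_y\phi|\le1$. When $2\epsilon_n\le1$ we get $\|P^{*n}\phi\|_2^2\le2\epsilon_n+m(B_n')\le4\epsilon_n$. Therefore $\alpha(n)\le2\epsilon_n^{1/2}$.

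\textbf{Step 3: correlation functions.} Put $\tau=e^{-c_0/4}$, $\sigma=(1-\tau)/2$ and
\[
 r=\frac{K^2}{\sigma}\sum_{n\ge0}\tau^{-n}\theta_n .
\]
Since $\theta_0=1$ and $S(\theta_nm)=\theta_{n+1}m$,
\begin{equation}\label{weight}
 K^2m\le\sigma\,rm,\qquad S(rm)\le\tau\,rm .
\end{equation}
We have $\theta_n\le2\epsilon_n+\theta_n\bone_{B_n}$, and by (\ref{exceptional}) the last term has $L^2(m)$ norm at most $(2\epsilon_n)^{1/2}$. Thus $r\le C+r'$ with $\|r'\|_{L^2(m)}\le C$. It follows that, for all $n$ and all sufficiently large $M$,
\begin{equation}\label{tails}
 \int_{B_n'}r\,dm\le C,\qquad\int_{\{r>M\}}r\,dm\le C/M .
\end{equation}

For $\phi\ge0$, let $[\phi]$ be the least constant such that, for every $k\ge0$, the $k$-th factorial moment measure of $\eta$ under $\phi\mu$ is at most $[\phi]\,(rm)^{\otimes k}$. By the Mecke formula, this means that
\[
 \mu(\phi^y)\le[\phi]\;r(y_1)\cdots r(y_k)\quad\text{for almost every }y\in B^k .
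\]
Since $r\ge1$, we have $\|\phi\|_1\le[\phi]\le\|\phi\|_\infty$. We claim that the operators $\tilde Q$ in (\ref{Jensen}) satisfy
\begin{equation}\label{Ruelle}
 [\tilde Q^*\phi]\le\tfrac{1+\tau}2\,[\phi]+\|\phi\|_1 .
\end{equation}

Under $\tilde D\cdot\bP$, conditionally on $\cF_0$, the $k$-th factorial moment measure of $N$ on $(0,1]\times B$ is at most $(K^2dt\,d\nu)^{\otimes k}$. To see this, order the $k$ points by their times, which are distinct. The sum over the first $k-1$ points is predictable as a function of the last one. So the last point can be integrated against the compensator, which is at most $K^2dt\,d\nu$, and we continue by induction. It follows that, in (\ref{oldnew}) with $n=1$, the conditional factorial moment measures of $\eta'$ are at most $(K^2m)^{\otimes k}$.

The measure $(\tilde Q^*\phi)\mu$ is the law of $\hX_1$ under $\phi(\hX_0)\tilde D\cdot\bP$. Split each $k$-tuple of points of $\eta_1$ into those from $S\eta_0$ and those from $\eta'$, condition on $\cF_0$, and use (\ref{weight}). This bounds the $k$-th factorial moment measure by
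\[
 \bigg(\sigma^k\|\phi\|_1+[\phi]\sum_{j=1}^k\binom kj\tau^j\sigma^{k-j}\bigg)(rm)^{\otimes k}.
\]
As $\sigma+\tau=(1+\tau)/2<1$, this proves (\ref{Ruelle}).

\textbf{Step 4: concentrated functions spread out.} Fix $n_1$ with $\epsilon_{n_1}\le\frac14$. We show that
\begin{equation}\label{smallset}
 \sup\big\{\|P^{*n_1}\phi\|_2:\ [\phi^2]\le1,\ \|\phi\|_1\le s\big\}\to0\qquad\text{as }s\to0,
\end{equation}
at a rate depending only on $K,C_0,c_0$.

For such $\phi$ we have $\|\phi\|_2\le1$ and $\|\partial_y\phi\|_2^2\le4r(y)$. In (\ref{chaos}), separate the terms with $j\ge d$ and those with $i\ge d$. Using (\ref{tails}), we obtain for every $d\ge1$
\[
 \|P^{*n_1}\phi\|_2^2\le2^{-d}+C/d+\|J_{\le2d}\,\phi\|_2^2 .
\]
Let $\psi$ equal $\phi$ if $\eta$ has no point in $\{r>M\}$, and $0$ otherwise. By the bound on the first factorial moment measure and (\ref{tails}),
\[
 \|\phi-\psi\|_2^2\le\int_{\{r>M\}}r\,dm\le C/M .
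\]
For almost every $y\in B^k$ we have $\|\psi^y\|_2^2\le M^k$, because $\psi^y=0$ unless all $r(y_i)\le M$. Hence $\|\partial^k_y\psi\|_2\le(1+\sqrt M)^k$. By Proposition \ref{facts}(ii), the same bounds hold for every chaos component of $\psi$. Lemma \ref{global} now gives $\|J_{\le2d}\,\psi\|_4\le A(d,M)$, a constant depending only on $d$ and $M$. Since $\|\psi\|_{4/3}\le\|\psi\|_1^{1/2}\|\psi\|_2^{1/2}\le s^{1/2}$,
\[
 \|J_{\le2d}\,\psi\|_2^2=\mu(\psi\,J_{\le2d}\,\psi)\le A(d,M)\,s^{1/2}.
\]
Altogether,
\[
 \|P^{*n_1}\phi\|_2^2\le2^{-d}+C/d+2C/M+2A(d,M)\,s^{1/2}.
\]
Choosing $d$ and $M$ large and then $s$ small proves (\ref{smallset}).

\textbf{Step 5: (b) implies (c).} Choose $q\in(1,4/3]$ so close to $1$ that
\[
 \tau_1:=e^{(q-1)h_q}\,\tfrac{1+\tau}2<1 ,
\]
and put $\|\rho\|_*=[\,|\rho|^q\,]^{1/q}$. Then $\|\rho\|_q\le\|\rho\|_*\le\|\rho\|_\infty$ and $e^{(q-1)h_q}<2$. By (\ref{Jensen}) and (\ref{Ruelle}),
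\[
 \|Q^*\rho\|_*^q\le\tau_1\|\rho\|_*^q+2\|\rho\|_q^q\le3\|\rho\|_*^q,\qquad\|Q^*\rho\|_q^q\le2\|\rho\|_q^q .
\]
Let $\|\rho\|_*\le1$ and $\|\rho\|_1\le s_0$. Iterating these inequalities gives
\[
 \|Q^*_{0,n_1+l}\rho\|_*^q\le\tau_1^l\,3^{n_1}+2^{l+1}\|Q^*_{0,n_1}\rho\|_q^q .
\]
Fix $l$ so that the first term is at most $\frac14$. The function $\phi=|\rho|^{q/2}$ satisfies $[\phi^2]\le1$ and $\|\phi\|_1\le s_0^{q/2}$. By Lemma \ref{Holder} and (\ref{smallset}), the second term is at most $\frac14$ once $s_0$ is small enough. This is (\ref{spread}), and Lemma \ref{criterion} gives (c) with the stated dependence of the constants.

Finally, write (\ref{factor}) as $X_n=\pi(\hX_n)$. A tilt for $X$ is also a tilt for $\hX$, and the two operators $Q$ and $\widehat Q$ that it defines satisfy $\widehat Q(w\circ\pi)=(Qw)\circ\pi$. Thus $Q^*_{0,n}\rho$ is a conditional expectation of $\widehat Q^*_{0,n}(\rho\circ\pi)$, and $X$ is stably mixing with the same constants.
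\end{proof}

\section{Backwards SDEs}

We return to a general forward process satisfying Assumption \ref{forward}. We first describe the BSDE over one period, and then solve the ergodic equation by iteration. We write $\zeta=(z,u)\in H\times L^2(\nu)$.

\begin{assumption}\label{driver}
The driver $f:\bR_+\times E\times H\times L^2(\nu)\to\bR$ is measurable and $1$-periodic in time. For some level $(K,h)$,
\[
 f(t,x,\zeta)-f(t,x,\zeta')\le\max_{\chi\in\Theta(K,h)}\langle\chi,\zeta-\zeta'\rangle
\]
for all $t,x,\zeta,\zeta'$. The variable $F_0=\big(\int_0^1f(t,X_t,0,0)^2dt\big)^{1/2}$ has moments of all orders.
\end{assumption}

The inequality holds, at a sufficiently high level, for every driver that is uniformly Lipschitz in $z$ and satisfies the condition on $u$ used in \cite{Royer,CF}. No continuity in $x$ is required.

\subsection{Finite horizon BSDEs}

For $\lambda=0$ and a square integrable terminal value, (\ref{EBSDE}) has a unique square integrable solution on any bounded interval \cite{BBP,CE}. If the terminal value is a function of $X_T$, the equation on $[t,T]$ can be solved in the filtration generated by $X_t$ and the later increments of the noise. By uniqueness, $Y_t$ is then a function of $X_t$.

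Define $\cT\phi$ by $\cT\phi(X_0)=Y_0$, where $Y$ solves the equation on $[0,1]$ with $\lambda=0$ and $Y_1=\phi(X_1)$. Then $\cT(\phi+b)=\cT\phi+b$ for constants $b$. By periodicity, the solution on $[0,n]$ with terminal value $\phi(X_n)$ starts from $\cT^n\phi(X_0)$.

\begin{lemma}\label{linear}
For $\phi,\phi'\in L^2(\mu)$ there is $Q\in\cQ$ with $\cT\phi-\cT\phi'=Q(\phi-\phi')$. Moreover, $\|\cT\phi\|_s\le\Lambda^{1/2}(\|\phi\|_s+\|F_0\|_s)$ for $s\ge2$.
\end{lemma}

\begin{proof}
Let $(Y,\zeta)$ and $(Y',\zeta')$ be the two solutions. By Assumption \ref{driver}, the difference $f(t,X_t,\zeta_t)-f(t,X_t,\zeta'_t)$ lies between the minimum and the maximum of $\langle\chi,\zeta_t-\zeta'_t\rangle$ over $\Theta$. The set $\Theta$ is convex, and it is compact and metrisable in the weak topology. So the measurable selection theorem provides a tilt $\chi_t$ for which the difference equals $\langle\chi_t,\zeta_t-\zeta'_t\rangle$, $dt\times d\bP$-almost everywhere.

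The product of $Y-Y'$ with the density process of this tilt is a local martingale. It is a martingale, since both factors have square integrable suprema. This proves the first claim. Comparing $\zeta$ with $0$ in the same way gives a tilt for which
\[
 Y_0=\bE\Big[D\Big(\phi(X_1)+\int_0^1f(t,X_t,0,0)\,dt\Big)\Big|\,\cF_0\Big].
\]
The second claim follows from the Cauchy--Schwarz inequality and Lemma \ref{moments}.
\end{proof}

\subsection{Ergodic BSDEs}

Let $\cL=\bigcap_{s<\infty}L^s(\mu)$. A \emph{periodic Markovian solution} of (\ref{EBSDE}) is a solution $(Y,Z,U,\lambda)$, square integrable on bounded intervals, such that $Y_t=v(t,X_t)$ almost surely for each $t$, with $v(t+1,\cdot)=v(t,\cdot)$ and $v(0,\cdot)\in\cL$.

\begin{theorem}\label{ergodic}
Let Assumptions \ref{forward} and \ref{driver} hold, and let $X$ be stably mixing at the level of $f$. This is so in each of the following cases:
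\begin{itemize}
\item $X$ is an Ornstein--Uhlenbeck process satisfying Assumption \ref{OUass} and (\ref{dom}), or its lift;
\item $X$ contracts entropy, as in Theorem \ref{general}(ii);
\item $X$ has a spectral gap $\kappa>h$, as in Theorem \ref{general}(i).
\end{itemize}
Then the following hold.
\begin{enumerate}[(i)]
\item The EBSDE (\ref{EBSDE}) has a periodic Markovian solution. Within this class, $(Z,U,\lambda)$ is unique and $Y$ is unique up to an additive constant.
\item Let $Y^T$ solve the BSDE with driver $f$ on $[0,T]$, with a terminal value $\phi(X_T)$ having moments of all orders. There is a number $b$, which depends on $T$ only through its fractional part, such that
\[
 \big\|Y^T_0-\lambda T-Y_0-b\big\|_2\le C'e^{-c'T}\big(\|\phi(X_T)\|_{4p}+\|F_0\|_{4p}\big).
\]
The constants $C',c'>0$ and $p$ depend only on $K$ and on the constants in Definition \ref{stable}.
\end{enumerate}
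\end{theorem}

\begin{proof}
\textbf{Step 1.} Let $d_0\in\cL$ and $d_{n+1}=Q^{(n)}d_n$, with arbitrary $Q^{(n)}\in\cQ$. We claim that there is a constant $d_\infty$ such that, for every $s\ge2$,
\begin{equation}\label{converge}
 \|d_n-d_\infty\|_s\le C_se^{-c_sn}\|d_0\|_{2sp},\qquad c_s>0 .
\end{equation}
Indeed, $d_n$ is the image of $d_0$ under a product of $n$ operators from $\cQ$. By (\ref{dual}), the function $d_n-\mu(d_n)$ decays exponentially in $L^1$ and stays bounded in $L^{2s}$. By interpolation it decays exponentially in $L^s$. Moreover, (\ref{CS}) gives
\[
 |\mu(d_{n+1})-\mu(d_n)|=\big|\mu\big(Q^{(n)}(d_n-\mu(d_n))\big)\big|\le\Lambda^{1/2}\|d_n-\mu(d_n)\|_2 .
\]
So the means converge exponentially fast, and (\ref{converge}) follows.

\textbf{Step 2.} Let $\phi\in\cL$. By Lemma \ref{linear}, Step 1 applies to $d_n=\cT^{n+1}\phi-\cT^n\phi$. Call the limit $\lambda_\phi$. Summing (\ref{converge}), we see that $\cT^n\phi-n\lambda_\phi$ converges in every $L^s$ to some $v_\phi\in\cL$, and
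\begin{equation}\label{rate}
 \|\cT^n\phi-n\lambda_\phi-v_\phi\|_2\le C'e^{-c'n}\big(\|\phi\|_{4p}+\|F_0\|_{4p}\big).
\end{equation}
The map $\cT$ is Lipschitz on $L^2(\mu)$, by Lemma \ref{linear} and (\ref{CS}). Hence $\cT v_\phi=v_\phi+\lambda_\phi$.

Suppose now that $\cT v=v+\lambda$ and $\cT v'=v'+\lambda'$ with $v,v'\in\cL$. Step 1 also applies to
\[
 d_n=\cT^nv-\cT^nv'=v-v'+n(\lambda-\lambda').
\]
This sequence converges to a constant, so $\lambda=\lambda'$ and $v-v'$ is constant. In particular, $\lambda_\phi=\lambda$ for all $\phi$, and $v_\phi-v$ is constant.

\textbf{Step 3.} On each interval $[n,n+1]$, solve the BSDE with driver $f-\lambda$ and terminal value $v(X_{n+1})$. Its initial value is $v(X_n)$, so the pieces fit together into a periodic Markovian solution. Conversely, every such solution satisfies $\cT v(0,\cdot)=v(0,\cdot)+\lambda$. Step 2 and uniqueness on bounded intervals now give (i).

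For (ii), let $T=n+t$ with $0\le t<1$. Then $Y^T_n=\phi'(X_n)$, where $\phi'$ does not depend on $n$. The proof of Lemma \ref{linear} shows that $\|\phi'\|_s\le\Lambda^{1/2}(\|\phi(X_T)\|_s+\|F_0\|_s)$. Since $Y_0^T=\cT^n\phi'(X_0)$, the claim follows from (\ref{rate}).
\end{proof}

\begin{corollary}\label{iff}
Let Assumption \ref{OUass} hold and take the lift $\hX$ as the forward process. Conclusions (i) and (ii) of Theorem \ref{ergodic} hold for every driver satisfying Assumption \ref{driver}, at every level, if and only if (\ref{dom}) holds. When $\nu=0$, the same equivalence is true for $X$ itself.
\end{corollary}

\begin{proof}
Only necessity remains. For $f=0$ we have $\lambda=0$, $Y$ is constant and $Y^n_0=P^n\phi(\hX_0)$. Conclusion (ii) for indicator functions shows that $\alpha(n)$ decays exponentially, and Theorem \ref{main} gives (\ref{dom}).
\end{proof}

For a general process with a spectral gap, the restriction on the driver cannot be relaxed.

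\begin{proposition}\label{sharp}
For every $\kappa>0$ there are a reversible process with spectral gap $\kappa$ and a driver with $h=\kappa$ and $f(\cdot,\cdot,0,0)$ bounded, for which every real number is the constant $\lambda$ of a periodic Markovian solution.
\end{proposition}

\begin{proof}
Let $H=\bR$ and $\nu=a\delta_1+b\delta_{-1}$, where $0<a<b$ and $(\sqrt b-\sqrt a)^2=\kappa$. Consider the queue
\[
 dX_t=N(dt,\{1\})-\bone_{\{X_{t-}>0\}}N(dt,\{-1\}).
\]
It is reversible for a geometric law, and its spectral gap is $\kappa$ \cite{Chen}. Put $1+\gamma(\pm1)=(b/a)^{\pm1/2}$, so that both rates become $\sqrt{ab}$. The entropy rate of this tilt is $a+b-2\sqrt{ab}=\kappa$. Take $f=\bone_{\{x=0\}}+\int\gamma u\,d\nu$. For any $\lambda$, the function $v(x)=(ab)^{-1/2}\big(\tfrac12\lambda x(x+1)-x\big)$ belongs to $\cL$ and satisfies
\[
 \sqrt{ab}\,\big[v(x+1)+v((x-1)^+)-2v(x)\big]+\bone_{\{x=0\}}=\lambda .
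\]
By It\^o's formula, $Y_t=v(X_t)$ solves (\ref{EBSDE}).
\end{proof}

\subsection{Invariant laws and a representation for $\lambda$}

Taking expectations in (\ref{EBSDE}) over one period gives $\lambda=\bE\int_0^1f(t,X_t,Z_t,U_t)\,dt$. A second formula uses the invariant law of a tilted process. Under (\ref{dom}), the first part of the next statement is a counterpart for jumps of the theorem of Shigekawa \cite{Shig}.

\begin{corollary}\label{invariant}
Let $X$ be stably mixing. Every $Q\in\cQ$ has exactly one invariant probability density $\sigma$ with respect to $\mu$. It belongs to $L^q(\mu)$, and $Q^{*n}\rho\to\sigma$ in $L^1(\mu)$ for every probability density $\rho$. In the setting of Theorem \ref{ergodic}, let $v=v(0,\cdot)$ and choose $Q$ with $\cT v-\cT0=Qv$. Then $\lambda=\mu(\sigma\,\cT0)$.
\end{corollary}

\begin{proof}
The sequence $Q^{*n}1$ is bounded in $L^q$, and any weak limit point $\sigma$ of its Ces\`aro means is an invariant density. The function $\rho-\sigma$ is a limit in $L^1$ of bounded functions of mean zero. Hence $Q^{*n}(\rho-\sigma)\to0$ in $L^1$, which also gives uniqueness. Finally, integrate $v+\lambda=\cT0+Qv$ against $\sigma\mu$.
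\end{proof}

\begin{remark}
Corollary \ref{invariant} applies to the weak solution of (\ref{OU}) with an additional drift $G(t)\Sigma^{1/2}\beta(t,X_t)$ and jump intensity $(1+\gamma(t,X_{t-},y))\,\nu(dy)$, for any measurable periodic $\Theta$-valued map $(\beta,\gamma)$. Drifts outside the range of $G\Sigma^{1/2}$ do not come from tilts, and Theorem \ref{main} does not cover them.
\end{remark}

\section{Applications}

\subsection{Classical ergodic control}

Let $\cU$ be a compact metric space. Let $\ell(t,x,a)\in\bR$ and $\chi(t,x,a)\in\Theta$ be measurable, $1$-periodic in $t$ and continuous in $a\in\cU$, with the weak topology on $\Theta$. Assume that $\int_0^1\max_a\ell(t,X_t,a)^2dt$ has moments of all orders. A control is a predictable $\cU$-valued process $a$. It acts on the drift and on the jump intensity through the Girsanov transformation given by $\chi(t,X_t,a_t)$, and $\bE^a$ denotes the resulting expectation. The Hamiltonian
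\begin{equation}\label{Hamiltonian}
 f(t,x,\zeta)=\min_{a\in\cU}\big\{\ell(t,x,a)+\langle\chi(t,x,a),\zeta\rangle\big\}
\end{equation}
satisfies Assumption \ref{driver}.

\begin{theorem}\label{control}
Let $X$ be stably mixing at the level of $\Theta$, and let $(Y,Z,U,\lambda)$ be given by Theorem \ref{ergodic}. For every control, the cost (\ref{cost}) satisfies $J(a)\ge\lambda$ almost surely. There is a control attaining the minimum in (\ref{Hamiltonian}) along $(X,Z,U)$, and for it $J(a)=\lambda$ almost surely.
\end{theorem}

\begin{proof}
Write $v=v(0,\cdot)$. As in Lemma \ref{linear},
\[
 \bE^a\Big[\int_0^n\ell(t,X_t,a_t)\,dt\,\Big|\,X_0\Big]\ge n\lambda+v(X_0)-\bE^a[v(X_n)|X_0].
\]
Equality holds for a minimising control, and one exists by measurable selection.

Let $\cT_\Theta$ be the period map of the driver $\max_{\chi\in\Theta}\langle\chi,\zeta\rangle$. The same calculation gives $\bE^a[\,|v|(X_n)\,|X_0]\le\cT^n_\Theta|v|(X_0)$. Since $\cT_\Theta0=0$, Lemma \ref{linear} shows that $\cT_\Theta^n|v|=Q_{0,n}|v|$ for suitable tilts. By (\ref{dual}), this sequence is bounded in $L^2(\mu)$. Hence $\sum_n(n^{-1}\cT^n_\Theta|v|)^2$ is integrable, and $n^{-1}\cT^n_\Theta|v|\to0$ almost everywhere.
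\end{proof}

\subsection{Power plant evaluation}

In \cite[Section 5.2]{CF} a single plant is valued through its worst-case average revenue, the spark spread being a seasonal mean-reverting process with spikes. Consider instead a fleet of $d$ plants, with spreads
\[
 dX^i_t=a_i(t)\big(\bar x_i(t)-X^i_t\big)\,dt+G_i(t)\,dL^i_t,\qquad i=1,\dots,d.
\]
The coefficients are bounded, measurable and $1$-periodic, and $\int_0^1a_i\,dt\ge a_*>0$. The L\'evy processes $L^i$ are independent, and their Gaussian variances are arbitrary. Their L\'evy densities are $k_i(y)|y|^{-1-\varrho}$, where $0<\varrho<2$ and each $k_i$ is bounded and non-increasing in $|y|$ on both half-lines.

After subtracting a deterministic periodic function, the system has the form (\ref{OU}). The matrices $S$ and $\Sigma_\infty$ are diagonal, and the entries of $S$ are at most $e^{-a_*}$. The measure $m$ is carried by the coordinate axes and satisfies (\ref{scaling}) on each of them. Thus (\ref{dom}) holds with $\epsilon_n=e^{-\varrho a_*n}$.

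Let the revenue $\ell(t,x)$ be bounded, measurable and periodic. Discontinuities, such as those created by dispatch rules, are allowed. If the $k_i$ decay exponentially, polynomial growth is also allowed, which includes $\ell=\sum_i(x^i)^+$. Suppose that the uncertainty about the drifts and the spike rates of the whole fleet is described by $\Theta(K,K^2)$. The driver is then
\[
 f(t,x,\zeta)=\ell(t,x)+\min_{\chi\in\Theta}\langle\chi,\zeta\rangle .
\]
By Theorem \ref{control}, the constant $\lambda$ is the worst-case average yearly revenue. By Theorem \ref{ergodic}, the worst-case revenue over $n$ years equals $n\lambda+v(0,X_0)+b$, up to an error that decays exponentially in $L^2$. For a fixed total uncertainty $K$, the rate of decay depends only on $K$ and $\varrho a_*$. It does not deteriorate as the number of plants grows or as the Gaussian variances tend to zero.

\begin{thebibliography}{99}

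\bibitem{BBP} G.~Barles, R.~Buckdahn and E.~Pardoux. Backward stochastic differential equations and integral-partial differential equations. \emph{Stochastics Stochastics Rep.}, 60:57--83, 1997.

\bibitem{Chen} M.-F.~Chen. \emph{Eigenvalues, Inequalities, and Ergodic Theory}. Springer, 2005.

\bibitem{CMG} A.~Chojnowska-Michalik and B.~Goldys. Nonsymmetric Ornstein--Uhlenbeck semigroup as second quantized operator. \emph{J. Math. Kyoto Univ.}, 36:481--498, 1996.

\bibitem{CE} S.~N.~Cohen and R.~J.~Elliott. \emph{Stochastic Calculus and Applications}. Birkh\"auser, second edition, 2015.

\bibitem{CF} S.~N.~Cohen and V.~Fedyashov. Ergodic BSDEs with jumps and time dependence. arXiv:1406.4329, 2014.

\bibitem{CH} S.~N.~Cohen and Y.~Hu. Ergodic BSDEs driven by Markov chains. \emph{SIAM J. Control Optim.}, 51:4138--4168, 2013.

\bibitem{DHT} A.~Debussche, Y.~Hu and G.~Tessitore. Ergodic BSDEs under weak dissipative assumptions. \emph{Stochastic Process. Appl.}, 121:407--426, 2011.

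\bibitem{FHT} M.~Fuhrman, Y.~Hu and G.~Tessitore. Ergodic BSDEs and optimal ergodic control in Banach spaces. \emph{SIAM J. Control Optim.}, 48:1542--1566, 2009.

\bibitem{GG} B.~Goldys and F.~Gozzi. Second order parabolic Hamilton--Jacobi--Bellman equations in Hilbert spaces and stochastic control: $L^2_\mu$ approach. \emph{Stochastic Process. Appl.}, 116:1932--1963, 2006.

\bibitem{GW} F.~Gong and L.~Wu. Spectral gap of positive operators and applications. \emph{J. Math. Pures Appl.}, 85:151--191, 2006.

\bibitem{GT} G.~Guatteri and G.~Tessitore. Ergodic BSDEs with multiplicative and degenerate noise. \emph{SIAM J. Control Optim.}, 58:2050--2077, 2020.

\bibitem{Hino} M.~Hino. Exponential decay of positivity preserving semigroups on $L^p$. \emph{Osaka J. Math.}, 37:603--624, 2000.

\bibitem{HL} Y.~Hu and F.~Lemonnier. Ergodic BSDE with an unbounded and multiplicative underlying diffusion and application to large time behavior of viscosity solution of HJB equation. arXiv:1801.01284, 2018.

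\bibitem{HMR} Y.~Hu, P.-Y.~Madec and A.~Richou. A probabilistic approach to large time behavior of mild solutions of HJB equations in infinite dimension. \emph{SIAM J. Control Optim.}, 53:378--398, 2015.

\bibitem{ITM} C.~T.~Ionescu Tulcea and G.~Marinescu. Th\'eorie ergodique pour des classes d'op\'erations non compl\`etement continues. \emph{Ann. of Math.}, 52:140--147, 1950.

\bibitem{KLLM} P.~Keevash, N.~Lifshitz, E.~Long and D.~Minzer. Hypercontractivity for global functions and sharp thresholds. \emph{J. Amer. Math. Soc.}, 37:245--279, 2024.

\bibitem{KLM} N.~Keller, N.~Lifshitz and O.~Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356, 2023.

\bibitem{Knable} F.~Kn\"able. Ornstein--Uhlenbeck equations with time-dependent coefficients and L\'evy noise in finite and infinite dimensions. \emph{J. Evol. Equ.}, 11:959--993, 2011.

\bibitem{LP} G.~Last and M.~Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields}, 150:663--690, 2011.

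\bibitem{LPbook} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.

\bibitem{LLT} X.~Lin, M.~Lise and N.~Touzi. Path-dependent ergodic optimal control and backward stochastic differential equations. arXiv:2606.06757, 2026.

\bibitem{MZ} C.~Ma and H.~Zhao. Ergodic stochastic optimal control problems. arXiv:2608.15243, 2026.

\bibitem{Nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.

\bibitem{Peszat} S.~Peszat. L\'evy--Ornstein--Uhlenbeck transition semigroup as second quantized operator. \emph{J. Funct. Anal.}, 260:3457--3473, 2011.

\bibitem{PZ} S.~Peszat and J.~Zabczyk. \emph{Stochastic Partial Differential Equations with L\'evy Noise}. Cambridge University Press, 2007.

\bibitem{PSXZ} E.~Priola, A.~Shirikyan, L.~Xu and J.~Zabczyk. Exponential ergodicity and regularity for equations with L\'evy noise. \emph{Stochastic Process. Appl.}, 122:106--133, 2012.

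\bibitem{RW} M.~R\"ockner and F.-Y.~Wang. Harnack and functional inequalities for generalized Mehler semigroups. \emph{J. Funct. Anal.}, 203:237--261, 2003.

\bibitem{Royer} M.~Royer. Backward stochastic differential equations with jumps and related non-linear expectations. \emph{Stochastic Process. Appl.}, 116:1358--1376, 2006.

\bibitem{Ruelle} D.~Ruelle. \emph{Statistical Mechanics: Rigorous Results}. Benjamin, 1969.

\bibitem{Shig} I.~Shigekawa. Existence of invariant measures of diffusions on an abstract Wiener space. \emph{Osaka J. Math.}, 24:37--59, 1987.

\bibitem{Surg} D.~Surgailis. On multiple Poisson stochastic integrals and associated Markov semigroups. \emph{Probab. Math. Statist.}, 3:217--239, 1984.

\end{thebibliography}

\end{document}
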